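\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,graphicx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Reg}{\textsc{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Adversarial Bandit Optimization with Signed Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandit optimization in $d$ dimensions when each loss has its own curvature $\sigma_t$, which may be negative and is never revealed. We show that $\Ot(d^3\sqrt T)$ regret is achievable whenever the partial sums $\sigma_1+\dots+\sigma_t$ are nonnegative. Thus $\mathrm{poly}(d)\sqrt T$ regret does not require convex losses: after $T/2$ losses that are $1$-strongly convex, the other $T/2$ may be arbitrary $1$-smooth functions. If the partial sums may fall to $-D$, the additional regret is $D^{d/(d+4)}T^{2/(d+4)}$, and this term is optimal up to logarithms in every dimension. We also show that the sum of the curvatures cannot be replaced by the curvature of the sum. If only the cumulative losses are convex, $\sqrt T$ regret is impossible already in the plane. Even if they are smooth and well conditioned, regret can stay linear for exponentially many rounds in $d$. Our algorithm is not computationally efficient. It combines exploration by optimization with a growing set of anchor points, which lets it credit curvature in one round and spend it in another without estimating it.
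\end{abstract}

\section{Introduction}

In adversarial bandit optimization, a learner plays $T$ rounds on a convex set $\X\subset\R^d$. In round $t$ it picks $x_t\in\X$ and sees only its own loss $f_t(x_t)$. Its regret is its total loss minus that of the best single point.

What is achievable depends sharply on convexity. When every $f_t$ is convex, the regret is $\Ot(d^{3/2}\sqrt T)$ \citep{BJLR26}. For general smooth losses, even stochastic ones, it is at least of order $T^{(d+2)/(d+4)}$ \citep{LWS21}, which is nearly linear in high dimension.

\citet{LZZ22} let each convex loss have its own strong convexity $\sigma_t\ge0$, revealed after the round. Their bounds depend on the curvatures only through the partial sums $\sigma_{1:t}=\sigma_1+\dots+\sigma_t$. In particular, early strongly convex rounds compensate for a constant fraction of later rounds that are merely convex. They ask what can be done when curvature is not revealed.

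For convex losses, the general bound above now gives $\sqrt T$ regret with no curvature information. But the role of the partial sums suggests a stronger possibility. \emph{Can past curvature compensate for the loss of convexity itself, even when the learner is never told which rounds are convex?} We show that it can, and we identify the limits of this effect. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Regret for bounded Lipschitz losses, where $f_t-\frac{\sigma_t}2\|\cdot\|^2$ is convex and $\sigma_t\in\R$ is hidden. Dependence on the Lipschitz constant is omitted.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|c|c|}\hline
\textbf{Assumption, for all $t$} & \textbf{Earlier bound} & \textbf{This paper}\\\hline
$\sigma_t\ge0$ & $\Ot(d^{3/2}\sqrt T)$ \citep{BJLR26} & no improvement\\\hline
$\sigma_{1:t}\ge0$ & $\Ot(T^{\frac{d+1}{d+2}})$ by discretization & $\Ot(d^3\sqrt T)$ (Corollary~\ref{cor:free})\\\hline
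$\sigma_{1:t}\ge-D$, with $D\le T$ & $\Ot(T^{\frac{d+1}{d+2}})$ by discretization & $\widetilde\Theta_d\big(\sqrt T+D^{\frac d{d+4}}T^{\frac2{d+4}}\big)$ (Corollary~\ref{cor:debt}, Theorem~\ref{thm:debt})\\\hline
$f_{1:t}$ convex, $d\ge2$ & $\Ot(T^{\frac{d+1}{d+2}})$ by discretization & $\Omega_d\big(T^{1-\frac{3d+1}{(d+1)(d+3)}}\big)$ (Theorem~\ref{thm:prefix})\\\hline
$f_t$ smooth, $f_{1:t}$ $\Omega(t)$-strongly convex & $\Ot(T^{\frac{d+1}{d+2}})$ by discretization & $\Omega(T)$ up to $T=e^{\Omega(d)}$ (Theorem~\ref{thm:matrix})\\\hline
\end{tabular}}
\end{table}

\begin{itemize}
\item Section~\ref{sec:upper} gives an algorithm with regret $\Ot(d^3\sqrt T)$ on every sequence whose partial sums $\sigma_{1:t}$ are nonnegative. The signs may change arbitrarily often. Non-convex stretches may last $\Omega(T)$ rounds, and the total loss over such a stretch may be at distance $\Omega(T)$ from every convex function. Against an adaptive adversary we obtain $\Ot(d^{7/2}\sqrt T)$ with high probability.

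\item If the partial sums stay above $-D$, the regret is $\Ot(d^3\sqrt T+D^{d/(d+4)}T^{2/(d+4)})$. Section~\ref{sec:lower} matches the second term up to logarithms, with an absolute constant. This gives the dependence of the minimax regret on $D$ and $T$ over the whole range between convex and smooth non-convex bandits.

\item Regret is measured against the cumulative loss, so one might expect convexity of every $f_{1:t}=f_1+\dots+f_t$ to suffice. Section~\ref{sec:lower} shows that it does not. Under that assumption the regret is $\Omega(T^{8/15})$ for $d=2$, and the exponent tends to $1$ as $d$ grows. The version of our theorem with curvature matrices in place of scalars is also false.
\end{itemize}

\paragraph{Techniques.}
In the usual analysis, curvature contributes $-\frac{\sigma_t}2\|x_t-u\|^2$ to the regret against $u$. With signed $\sigma_t$ these terms need not cancel, because the adversary can time the signs to the learner's movement. We replace $x_t$ by the nearest point of a growing set of \emph{anchors}. The distance to $u$ is then monotone, and summation by parts applies.

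The main work is to justify this replacement while adding few anchors. A problem arises when an unlikely hypothesis about the loss has large positive curvature: it is too rare to justify a new anchor, and too costly to ignore. We show that either this hypothesis is easy to test, or its curvature is visible in the mean loss. In the second case every other hypothesis inherits an $\Omega(1/d)$ fraction of that curvature, which covers the cost.

\paragraph{Related work.}
Bandit convex optimization begins with \citet{K04} and \citet{FKM05}. The discretization bound in Table~\ref{tab} is the $d$-dimensional form of an argument in the former. Regret $\mathrm{poly}(d)\sqrt T$ is due to \citet{BE16}. It was improved or made efficient by \citet{BEL21}, \citet{L20}, \citet{FHLM24} and \citet{BJLR26}. For lower bounds see \citet{RH26} and the account in \citet{ODG27}. Heterogeneous nonnegative curvature was introduced by \citet{BHR07} for gradient feedback.

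Work on approximately convex losses pays for the size of the deviation from convexity \citep{BLNR15,CHT26}. In our setting that deviation can be linear in $T$. \citet{BKPPV26} treat losses that become convex after a change of variables. Closest in spirit are offline methods for convex sums of non-convex functions \citep{S16}, and the curvature-adaptive algorithm of \citet{CPT26} for non-convex online learning. Both can evaluate earlier losses at new points, which a bandit learner cannot do.

Our algorithm builds on exploration by optimization \citep{LS20,LG21}, in the Hellinger form of \citet{FRSS22}. Lemma~\ref{lem:explore} is an exploration theorem of the kind proved by \citet{BE16} and \citet{L20}. It uses the Gaussian geometry of \citet{LG23}, \citet{FHLM24} and \citet{BJLR26}. Its strength corresponds to the known convex rate, and we prove it only to have the form we need. Paying for extra exploration with negative regret goes back at least to \citet{ALNS17} and \citet{BEL21}.

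\section{Preliminaries and Problem Setup}

\begin{definition}
For $\sigma\in\R$, a function $f:\X\to\R$ is \emph{$\sigma$-convex} if $f-\frac\sigma2\|\cdot\|^2$ is convex.
\end{definition}
This is strong convexity when $\sigma>0$. Every $\beta$-smooth function is $(-\beta)$-convex.

\paragraph{Problem setup.}
The domain $\X\subset\R^d$ is compact and convex. In round $t$ the adversary picks a number $\sigma_t\in\R$ and a $\sigma_t$-convex, $L$-Lipschitz loss $f_t:\X\to[0,1]$. The learner picks $x_t$ and observes $f_t(x_t)$. It knows $\X$, $T$ and $L\ge1$, and never sees $\sigma_t$. An oblivious adversary fixes all losses in advance. An adaptive one may use the history before round $t$. The \emph{debt} of the sequence is
\[
D=\max\{0,-\sigma_{1:1},\dots,-\sigma_{1:T}\}.
\]

\paragraph{Example.}
\citet{LZZ22} consider batch prediction losses $f_t(x)=\sum_i g_{t,i}(c_{t,i}^\top x)$ with convex $g_{t,i}$. Take instead a robust regression loss, such as $\log(1+(c_{t,i}^\top x-b_{t,i})^2)$. It has positive curvature at small residuals and negative curvature at large ones. A clean batch can therefore have $\sigma_t>0$, while a burst of outliers gives $\sigma_t<0$. The sign depends on the labels $b_{t,i}$, so a learner who does not see them cannot compute it.

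\paragraph{Objective and simplifying assumptions.}
The regret is $\Reg=\sum_t f_t(x_t)-\min_{u\in\X}\sum_t f_t(u)$. We scale $\X$ to have diameter $1$. The convexity inequality at the midpoint of a diameter then gives $\sigma_t\le8$.

\paragraph{Notations.}
Let $\phi_z(x)=\frac12\|x-z\|^2$ and $\iota=\log(3dLT)$. The symbol $\Ot$ hides powers of $\iota$. The letters $c,C$ denote positive absolute constants that may change between lines. We write $a_+=\max(a,0)$ and $a_-=(-a)_+$. For a distribution $\pi$, let $\pi(f)=\int f\,d\pi$ and $\|f\|_\pi=\pi(f^2)^{1/2}$. The Hellinger distance is given by $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\TV\le\Hel$.

\section{Bandit Optimization with Signed Curvature}\label{sec:upper}

We first recall the two ideas from which the algorithm is built.

\paragraph{Review of adaptive gradient descent.}
For a differentiable $\sigma_t$-convex loss,
\[
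f_t(x_t)-f_t(u)\le\ip{\nabla f_t(x_t),x_t-u}-\sigma_t\phi_{x_t}(u).
\]
\citet{BHR07} and \citet{LZZ22} use the revealed $\sigma_t$ to cancel the last term against their regularizer. If $\sigma_t$ is hidden and nonnegative, one can simply drop the term. If it is hidden and signed, neither option is available. Suppose, however, that $\phi_{x_t}(u)$ could be replaced by a nonincreasing sequence $\rho_t(u)\ge0$. With $\rho_{T+1}=0$, we would have
\begin{equation}\label{eq:abel}
\sum_{t=1}^T\sigma_t\rho_t(u)=\sum_{t=1}^T\sigma_{1:t}\big(\rho_t(u)-\rho_{t+1}(u)\big)\ge-D\rho_1(u).
\end{equation}

\paragraph{Review of exploration by optimization.}
This method keeps a distribution $p$ over comparators. In each round it chooses both the action and the update of $p$ by solving a zero-sum game, whose payoff is the regret of the round plus a potential term. By minimax duality, the value of the game can be bounded by studying a single round against a known prior.

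\subsection{Proposed Algorithm and Main Theorem}

\paragraph{Anchors.}
An \emph{anchor set} is a finite set $Z\subset\R^d$ that meets $\X$ and whose points all lie within distance $1$ of $\X$. For $u\in\X$ and $z\in\R^d$, define
\[
\rho(u)=\min_{z'\in Z}\phi_{z'}(u)\in[0,\tfrac12],\qquad
\Delta_z(u)=\frac{(\rho(u)-\phi_z(u))_+}{\rho(u)+1/T}\in[0,1).
\]
Adding $z$ to $Z$ multiplies $\rho(u)+1/T$ by $1-\Delta_z(u)$. We fix the constants
\[
\gamma=\frac1{12d},\qquad \varepsilon=\frac{10^{-5}}{d^2\iota},\qquad S=10T^3,\qquad H=C_0dLT^3,\qquad\Gamma=C_1d^3\iota^5,
\]
where $C_0$, and then $C_1$, are sufficiently large absolute constants.

\paragraph{The game.}
Let $U$ be a maximal subset of $\X$ with pairwise distances above $1/(LT)$, so that $\log|U|\le d\iota$. Let $\mathcal F$ be the convex set of pairs $(f,\sigma)$ such that $\sigma\ge-S$ and $f:\X\to[0,1]$ is $L$-Lipschitz and $\sigma$-convex. A \emph{move} consists of a point $x\in\X$ and two distributions $\nu_0,\nu_1$ on $U$. Given $p$, $Z$ and a learning rate $\eta$, its payoff against $(f,\sigma)\in\mathcal F$ and $u\in U$ is
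\begin{equation}\label{eq:game}
G=f(x)-f(u)+(1-6\gamma)\sigma\rho(u)+\frac1\eta\,\E_{y\sim\Ber(f(x))}\left[\frac{2p(u)}{p(u)+\nu_y(u)}-1\right].
\end{equation}
The third term is the new one. It requires the learner to beat $u$ when $\sigma>0$, and allows it to fall behind at the same rate when $\sigma<0$.

\begin{algorithm}[t]
\caption{Anchored Exploration by Optimization}\label{alg}
\textbf{Input:} a radius $r\in[1/T,1]$ and a probability $\alpha\in[1/d,1]$.

\textbf{Initialize:} let $p$ be uniform on $U$, and let $Z$ be a maximal subset of $\X$ with pairwise distances above $r$. Set $N=|Z|$ and
\[
\eta=\sqrt{\frac{d\iota}{\Gamma T\,(N+2\alpha d\iota/\varepsilon)}}.
\]
If $\eta<1/T$, play arbitrarily. Otherwise, \textbf{for} $t=1,\dots,T$:
\begin{enumerate}
\item While some $z\in\R^d$ has $p(\Delta_z)>\varepsilon$: multiply each $p(u)$ by $1-\Delta_z(u)/2$, renormalize, and then add $z$ to $Z$ with probability $\alpha$.
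\item Choose a finitely supported distribution over moves under which $\E G\le\eta\Gamma(|Z|+d^2)$ for all $(f,\sigma)\in\mathcal F$ and $u\in U$.
\item Draw a move $(x_t,\nu_0,\nu_1)$ from it, play $x_t$, and draw $y_t\sim\Ber(f_t(x_t))$.
\item Replace $p$ by $(p+\nu_{y_t})/2$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} gives the procedure. Step~1 continues until no new anchor would help much on average under $p$. The reweighting in that step creates negative regret, which pays for the added anchors.

\paragraph{Guarantees.}
Four lemmas show that Step~2 is always possible. All proofs are in Appendix~\ref{app:upper}. The first lemma concerns convex functions only.

\begin{lemma}\label{lem:explore}
Let $g:\X\to\R$ be convex and $H$-Lipschitz. There is a set $\Pi$ of at most $C\iota$ distributions on $\X$ with the following property. For every convex $H$-Lipschitz $f:\X\to\R$, some $\pi\in\Pi$ satisfies
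\[
\pi(f)-\min f\le 1/H+Cd\sqrt\iota\,\|f-g\|_\pi .
\]
\end{lemma}

Next consider a finitely supported random function $f:\X\to\R$ with mean $\bar f$, such that for some $\eta\ge1/T$,
\begin{equation}\label{eq:var}
\Var f(x)\le\eta\bar f(x)\qquad\text{for all }x\in\X.
\end{equation}
This says that informative actions are costly. It implies $\bar f\ge0$. Under this condition, a function lying below the mean by a margin also lies nearly below the realizations, provided the difference is convex.

\begin{lemma}\label{lem:minorant}
Assume \eqref{eq:var}. Let $Q$ be a fixed function such that $Q\le(1-\kappa)\bar f$ for some $\kappa\in(0,1]$, and such that $f-Q$ is always $H$-Lipschitz. Set $V_Q=\max_x(Q(x)-f(x))_+$ if $f-Q$ is convex, and $V_Q=0$ otherwise. Then $\E V_Q\le C\eta d^2\iota^2/\kappa$.
\end{lemma}

The central step applies Lemma~\ref{lem:minorant} to a small family of quadratics. It produces the \emph{same} coefficient $1-6\gamma$ for both signs of $\sigma$, as \eqref{eq:abel} requires.

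\begin{lemma}\label{lem:signed}
Let $Z$ be an anchor set. Let $(f,\sigma,u)$ be a finitely supported random triple in which $f$ is $L$-Lipschitz and $\sigma$-convex, $\sigma\in[-S,8]$, and $u\in\X$. Assume \eqref{eq:var}, and assume $\E\Delta_z(u)\le4\varepsilon$ for every $z\in\R^d$. Then
\[
\E\big[f(u)-(1-6\gamma)\sigma\rho(u)\big]\ge-C\eta d^3\iota^5(|Z|+d^2).
\]
\end{lemma}

\begin{lemma}\label{lem:game}
Let $1/T\le\eta\le\varepsilon/10$, let $Z$ be an anchor set, and let $p$ have full support on $U$ with $p(\Delta_z)\le\varepsilon$ for every $z$. Then the distribution required in Step~2 exists.
\end{lemma}

Summing the resulting inequalities over rounds gives the main theorem.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} has the following guarantees, where $D$ is the debt of the realized sequence.
\begin{enumerate}
\item[(a)] With $\alpha=1/d$, against an oblivious adversary,
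\[
\E\,\Reg\le Cd^2\iota^4\sqrt{(N+d^2)T}+Dr^2/2 .
\]
\item[(b)] With $\alpha=1$, against an adaptive adversary and for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg\le Cd^2\iota^4\sqrt{(N+d^3)T}\,\log(2/\delta)+Dr^2/2 .
\]
\end{enumerate}
\end{theorem}

The algorithm stores a weight for every point of $U$ and solves a game against a class of functions. We make no claim of computational efficiency.

\subsection{Implications of Theorem~\ref{thm:main}}

Taking $r=1$ gives $N=1$. This choice uses no knowledge of the curvatures or of the debt.

\begin{corollary}[Unknown curvature and debt]\label{cor:free}
A single algorithm has expected regret $\Ot(d^3\sqrt T)+D/2$ on every loss sequence. In particular, its regret is $\Ot(d^3\sqrt T)$ whenever $\sigma_{1:t}\ge0$ for all $t$.
\end{corollary}

For example, suppose that the first $M$ losses are $\sigma$-strongly convex. The remaining losses may then be arbitrary $\beta$-smooth functions, as long as $\beta(T-M)\le\sigma M$. The learner does not need to know $M$, $\sigma$ or $\beta$.

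If a bound on the debt is known, a finer initial anchor set reduces its cost.

\begin{corollary}[Known bound on the debt]\label{cor:debt}
For $0\le D\le T$, there is an algorithm whose expected regret on every sequence with debt at most $D$ is
$\Ot\big(d^3\sqrt T+D^{d/(d+4)}T^{2/(d+4)}\big)$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

In this section $\X$ is a Euclidean ball of diameter $1$, the adversary is oblivious, and all losses are $1$-Lipschitz with values in $[0,1]$. Proofs are in Appendix~\ref{app:lower}. We begin with the debt term. The argument is a standard nonparametric construction.

\begin{theorem}\label{thm:debt}
For all $d$, $T$ and $0\le D\le T$, every algorithm has expected regret at least $c\big(\sqrt T+D^{d/(d+4)}T^{2/(d+4)}\big)$ on some sequence with debt at most $D$.
\end{theorem}

If $\sigma_{1:t}\ge0$, then the cumulative loss $f_{1:t}$ is convex. The next result shows that this weaker property does not give $\sqrt T$ regret in any dimension above one.

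\begin{theorem}\label{thm:prefix}
For $d\ge2$ and even $T$, every algorithm has expected regret at least
\[
c_d\,T^{1-\frac{3d+1}{(d+1)(d+3)}}=c_d\,T^{\frac12+\frac{(d-1)^2}{2(d+1)(d+3)}}
\]
on some sequence for which every $f_{1:t}$ is convex. Here $c_d>0$ depends only on $d$.
\end{theorem}

One could also try to keep account of curvature separately in each direction. This fails even when the losses are smooth and the account has a large surplus.

\begin{theorem}\label{thm:matrix}
For even $T\le e^{cd}/4$, every algorithm has expected regret at least $cT$ on some sequence of $1$-smooth losses with the following property. There are symmetric matrices $A_t$ such that $f_t(x)-\frac12x^\top A_tx$ is convex and $A_{1:t}\succeq ctI$ for every $t$. This holds even if the learner also observes $\nabla f_t(x_t)$.
\end{theorem}

In both constructions the first half of the game contains a feature that the learner cannot find. That feature later allows the adversary to dig a small hole while keeping the cumulative loss convex. Scalar curvature is the same at every point and in every direction, so it cannot hide such a feature.

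\section{Conclusion}

Regret $\mathrm{poly}(d)\sqrt T$ survives long non-convex stretches, provided that the partial sums of the curvatures stay nonnegative. No feedback about curvature is needed. Convexity of the cumulative losses alone is not enough. We leave two questions open. The first is whether $d^3$ can be reduced to the $d^{3/2}$ known for convex losses. The second is whether a guarantee like Corollary~\ref{cor:free} can be achieved in polynomial time.

\appendix
\section{Omitted Details for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:explore}}

Subtract the same constant from $f$ and $g$ so that $\min g=g(m)=0$. Let $a=9\sqrt{\log H}$. We claim that for each $s\in[H^{-2},H/d]$ there is a distribution $\pi_s$, not depending on $f$, such that
\begin{equation}\label{eq:claim}
\pi_s(g)\le ds,\qquad\text{and}\qquad \|f-g\|_{\pi_s}\le\frac s{20a}\ \Longrightarrow\ \min f\ge-5ds .
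\end{equation}

Given the claim, let $\Pi$ contain the point mass at $m$, together with $\pi_s$ for every integer power of two $s$ in this range. Put $\omega=-\min f$. If $\omega\le1/H$, the point mass works. If $\omega\ge2H$ it also works, because $f(m)-\min f\le H\le|f(m)|$. Otherwise choose $s$ with $5ds<\omega\le10ds$, which lies in the allowed range. Then \eqref{eq:claim} gives $\|f-g\|_{\pi_s}>s/(20a)$, and so
\[
\pi_s(f)-\min f\le\|f-g\|_{\pi_s}+11ds\le Cda\|f-g\|_{\pi_s}.
\]

\paragraph{Construction of $\pi_s$.}
Let $M=H^{30}$ and $\tilde g(x)=\min_{y\in\X}\{g(y)+M\|x-y\|\}$. This function is convex and $M$-Lipschitz on $\R^d$. Let $P$ be the Euclidean projection onto $\X$. Since $\|y-Px\|\le\|y-x\|$ for $y\in\X$,
\begin{equation}\label{eq:ext}
g(Px)+(M-H)\|x-Px\|\le\tilde g(x)\le g(Px)+M\|x-Px\|.
\end{equation}
Define $\tilde f$ in the same way. It satisfies the same bounds with $f$ in place of $g$.

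Let $W$ be a standard Gaussian vector. Choose $\mu\in\R^d$ and a matrix $A$ with $\det A>0$ to minimize
\[
\E\tilde g(\mu+AW)-s\log\det A .
\]
The minimum exists by \eqref{eq:ext} and the bound
$\E\|\mu+AW-m\|\ge\max\{\|\mu-m\|,\sqrt{2/\pi}\,\|A\|_{\rm op}\}$.
Write $\hat g(w)=\tilde g(\mu+Aw)$ and $\hat f(w)=\tilde f(\mu+Aw)$. The first-order conditions are
\[
\E\nabla\hat g(W)=0,\qquad\E[\nabla\hat g(W)W^\top]=sI.
\]
Convexity then gives $\E\hat g(W)\le\E\ip{\nabla\hat g(W),W-A^{-1}(m-\mu)}=ds$.

Let $X=\mu+AW$ and $Y=\|X-PX\|$, and let $\pi_s$ be the law of $PX$. By \eqref{eq:ext}, $\pi_s(g)\le ds$ and $\E Y\le2H^{-29}$. Hence $\E\|X-m\|\le2$ and $\|A\|_{\rm op}\le3$. Thus $Y$ is a $3$-Lipschitz function of $W$ with mean at most $1$, and Gaussian concentration gives $\E Y^3\le C$. Therefore $\E Y^2\le(\E Y\,\E Y^3)^{1/2}\le CH^{-14}$.

\paragraph{The implication in \eqref{eq:claim}.}
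Assume $\|f-g\|_{\pi_s}\le s/(20a)$. Put $h=\hat f-\hat g$ and $\delta=s/(10a)$. By \eqref{eq:ext}, $|h(W)-(f-g)(PX)|\le HY$. For large $C_0$ it follows that $\E h(W)^2\le\delta^2$.

Gaussian integration by parts gives $\E\nabla h=\E[hW]$ and $\E[\nabla h\,W^\top]=\E[h\,(WW^\top-I)]$. Let $\xi=\nabla\hat f(W)$. By Cauchy--Schwarz, every unit vector $v$ satisfies
\[
|\E\ip{\xi,v}|\le\delta,\qquad \E[\ip{\xi,v}\ip{W,v}]\ge s-\sqrt2\delta,\qquad \E\ip{\xi,W}\le ds+\sqrt{2d}\,\delta\le2ds .
\]
Split the middle expectation according to whether $|\ip{W,v}|\le a$, and use $\|\xi\|\le3M$:
\[
s-\sqrt2\delta\le a\big(2\E\ip{\xi,v}_++\delta\big)+3Me^{-a^2/2}.
\]
The last term is at most $s/10$, so $\E\ip{\xi,v}_+\ge\delta$.

Now write a minimizer of $\hat f$ as $Rv$, with $R\ge0$ and $\|v\|=1$. Its value is $\min f$. By convexity,
\begin{equation}\label{eq:tangent}
R\ip{\xi,v}\le\min f-\hat f(W)+\ip{\xi,W}\le\hat f(0)-\hat f(W)+\ip{\xi,W}.
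\end{equation}
The rightmost expression is nonnegative by convexity, and its mean is at most $2ds$ by Jensen's inequality. Hence $R\delta\le R\,\E\ip{\xi,v}_+\le2ds$. Finally, take expectations in the first inequality of \eqref{eq:tangent} and use $\hat g\ge0$:
\[
\min f\ge\E\hat f(W)-R\delta-2ds\ge-\delta-4ds\ge-5ds.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:minorant}}

Let $\mathcal C=\{V_Q>0\}$, which we may assume has positive probability, and let $g=\E[f\mid\mathcal C]$. The function $g-Q$ is convex and $H$-Lipschitz, so Lemma~\ref{lem:explore} applies to it. Partition $\mathcal C$ into events $\mathcal C_\pi$ according to a distribution $\pi\in\Pi$ that works for $f-Q$. With $\beta=Cd\sqrt\iota$, on $\mathcal C_\pi$ we have
\[
V_Q\le\frac1H+\beta\|f-g\|_\pi-\pi(f-Q)\le\frac1H+\beta\|f-g\|_\pi+\|f-\bar f\|_\pi-\kappa\pi(\bar f).
\]
The conditional mean minimizes squared error, so
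\[
\E[\mathbf 1_{\mathcal C}\|f-g\|_\pi^2]\le\E\|f-\bar f\|_\pi^2\le\eta\pi(\bar f).
\]
Put $w=\PP(\mathcal C_\pi)\pi(\bar f)$. By Cauchy--Schwarz,
\[
\E[\mathbf 1_{\mathcal C_\pi}(V_Q-1/H)]\le(\beta+1)\sqrt{\eta w}-\kappa w\le\frac{(\beta+1)^2\eta}{4\kappa}.
\]
Sum over $\Pi$ and use $1/H\le\eta$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:signed}}

Let $x_0$ minimize $\bar f$, and write $\phi=\phi_{x_0}$ and $\rho_0=\rho(x_0)$. Let $\mathcal S$ consist of $0$ and those numbers $\pm(1+\gamma)^k/T$, for integers $k\ge0$, that lie in $[-2S,8]$. Then $|\mathcal S|\le Cd\iota$. Let the random variable $s$ be the largest element of $\mathcal S$ not exceeding $\sigma$. It satisfies
\begin{equation}\label{eq:round}
\sigma-\gamma|\sigma|-1/T\le s\le\sigma,
\end{equation}
and $s\ge0$ exactly when $\sigma\ge0$.

\paragraph{Step 1: curvature of a realization forces growth of the mean.}
For $a\ge0$, define
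\[
\theta(a)=\max_{x\in\X}\big((1-2\gamma)a\phi(x)-\bar f(x)\big)_+ .
\]
This function is convex, and $\theta(0)=0$. We show that
\begin{equation}\label{eq:theta}
\E\theta(s_+)\le C\eta d^3\iota .
\end{equation}

Let $\zeta(x)=(|f(x)-\bar f(x)|-\frac\gamma2\bar f(x))_+$. By \eqref{eq:var} and the inequality $(v-w)_+\le v^2/(4w)$, we have $\E\zeta(x)\le\eta/(2\gamma)$. This also holds when $\bar f(x)=0$, since the variance then vanishes.

Fix $a>0$, let $x$ attain the maximum defining $\theta(a)$, and let $x'=(1-\gamma)x_0+\gamma x$. On the event $\sigma\ge a$,
\begin{align*}
\gamma(1-\gamma)a\phi(x)&\le(1-\gamma)f(x_0)+\gamma f(x)-f(x')\\
&\le\gamma(1+\tfrac\gamma2)\bar f(x)+\zeta(x_0)+\zeta(x)+\zeta(x').
\end{align*}
The second line uses $\bar f(x')\ge\bar f(x_0)\ge0$ and $(1-\gamma)(1+\frac\gamma2)\le1-\frac\gamma2$. Dividing by $\gamma(1+\frac\gamma2)$ gives $\theta(a)\le(\zeta(x_0)+\zeta(x)+\zeta(x'))/\gamma$ on this event. The three points are deterministic, so
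\[
\PP(\sigma\ge a)\,\theta(a)\le\frac{3\eta}{2\gamma^2}.
\]
Summing over the positive $a\in\mathcal S$ proves \eqref{eq:theta}.

\paragraph{Step 2: the anchors are almost as close to $u$ as $x_0$ is.}
Let $z_0$ be an anchor nearest to $x_0$. Put $z_\lambda=z_0+\lambda(x_0-z_0)$ and
\[
b(u)=\max\big\{\Delta_{z_\lambda}(u):\ \lambda\in\{1,2,4,\dots\},\ \lambda\le1+4/\gamma\big\}\in[0,1].
\]
There are at most $7\iota$ such values of $\lambda$. Hence $\E b(u)\le28\iota\varepsilon\le q$, where $q=\gamma^2/24$. Write $\tilde\rho=\rho(u)+1/T$. We claim that
\begin{equation}\label{eq:deficit}
\rho(u)-\phi(u)\le\gamma\tilde\rho+\frac{2\rho_0}\gamma b(u).
\end{equation}

The triangle inequality gives $\sqrt{\rho(u)}\le\sqrt{\phi(u)}+\sqrt{\rho_0}$, and hence $\rho(u)-\phi(u)\le2\sqrt{\rho(u)\rho_0}$. This proves \eqref{eq:deficit} when $\rho_0\le\gamma^2\tilde\rho/4$. Otherwise, let $\lambda$ be the largest power of two not exceeding $1+\gamma\tilde\rho/\rho_0$, which is at most $1+4/\gamma$. We have the identity
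\[
\phi_{z_\lambda}(u)=\lambda\phi(u)-(\lambda-1)\phi_{z_0}(u)+\lambda(\lambda-1)\rho_0 .
\]
Since $\phi_{z_0}(u)\ge\rho(u)$, it gives
\[
\rho(u)-\phi(u)\le\frac{\tilde\rho}\lambda\Delta_{z_\lambda}(u)+(\lambda-1)\rho_0 .
\]
Our choice of $\lambda$ ensures $(\lambda-1)\rho_0\le\gamma\tilde\rho$ and $\tilde\rho/\lambda\le2\rho_0/\gamma$. This proves \eqref{eq:deficit}.

We also need a lower bound on $\E\phi(u)$. By Markov's inequality, $\Delta_{x_0}(u)\le\frac12$ with probability at least $\frac12$. On that event $\rho(u)\le2\phi(u)+1/T$, and so $\rho_0\le2\phi(u)+2\rho(u)\le6\phi(u)+2/T$. Therefore
\begin{equation}\label{eq:spread}
\E\phi(u)\ge\rho_0/12-1/T.
\end{equation}

Define the number $s^*=\E[s_+b(u)]/q\in[0,8]$. The weights $b(u)/q$ have mean at most $1$, and $\theta(0)=0$. Jensen's inequality and \eqref{eq:theta} thus give
\begin{equation}\label{eq:star}
\theta(s^*)\le\E[b(u)\theta(s_+)]/q\le C\eta d^5\iota .
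\end{equation}

\paragraph{Step 3: a family of minorants.}
For a point $z$ and a coordinate $j$, let $\mathcal T_j(z)$ be the set of affine functions
\[
x\mapsto\ell\,(x-z)_j-\ell^2/2,\qquad \ell\in\{0\}\cup\{\pm2^{-k}:0\le k\le\lceil\log_2(ST)\rceil\}.
\]
There are at most $C\iota$ of them, and each lies below $\phi_z$. If $\ell/w\in[\frac12,1]$, then $\ell w-\ell^2/2\ge\frac38w^2$. Using $\ell=0$ when $|w|<1/(ST)$, we conclude that whenever $\|u-z\|\le1$,
\begin{equation}\label{eq:margin}
\frac1d\sum_{j=1}^d\max_{\tau\in\mathcal T_j(z)}\tau(u)\ge\frac3{4d}\phi_z(u)-\frac1{ST}=9\gamma\phi_z(u)-\frac1{ST}.
\end{equation}

Let $\mathcal Q_j$ consist of the following deterministic functions, for $a\in\mathcal S$, $\tau\in\mathcal T_j(x_0)$, $z\in Z$ and $\tau'\in\mathcal T_j(z)$:
\begin{align}
Q&=(1-3\gamma)\big(a\phi+(s^*-a)_+\tau\big)-\theta(\max\{a,s^*\})&&\text{if }a\ge0,\label{eq:Qp}\\
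Q&=a(\phi_z-\tau')+\tfrac14s^*\tau-\theta(s^*)&&\text{if }a<0.\label{eq:Qm}
\end{align}
In both cases $f-Q$ is $H$-Lipschitz, and it is convex when $\sigma\ge a$.

There are at most $Cd\iota^2$ functions of type \eqref{eq:Qp}. Each satisfies $Q\le(1-\gamma)\bar f$, by $\tau\le\phi$, the definition of $\theta$, and $1-3\gamma\le(1-\gamma)(1-2\gamma)$. There are at most $C|Z|d\iota^3$ functions of type \eqref{eq:Qm}. Each satisfies $Q\le\frac14s^*\phi-\theta(s^*)\le\frac12\bar f$. By Lemma~\ref{lem:minorant}, the random variable $V=\frac1d\sum_j\sum_{Q\in\mathcal Q_j}V_Q$ satisfies
\begin{equation}\label{eq:V}
\E V\le C\eta\,(d^4\iota^4+|Z|d^3\iota^5).
\end{equation}

\paragraph{Step 4: combining the bounds.}
Fix a realization of $(f,\sigma,u)$. For each $j$, take the function $Q\in\mathcal Q_j$ in which $a=s$, the anchor $z$ is nearest to $u$, and $\tau,\tau'$ are maximal at $u$. Then $f(u)\ge Q(u)-V_Q$. We average this inequality over $j$ and apply \eqref{eq:margin}. Write
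\[
\mathcal E=V+\theta(s_+)+\theta(s^*)+C/T,
\]
where the constant $C$ may grow from one inequality to the next.

If $s<0$, then \eqref{eq:round} and $(1-9\gamma)(1+\gamma)\le1-6\gamma$ give
\[
f(u)\ge(1-9\gamma)s\rho(u)+\tfrac94\gamma s^*\phi(u)-\mathcal E
\ge(1-6\gamma)\sigma\rho(u)+\gamma s^*\phi(u)-\mathcal E .
\]
If $s\ge0$, then $9\gamma(1-3\gamma)\ge\gamma$ gives
\begin{align*}
f(u)&\ge(1-3\gamma)s\phi(u)+\gamma(s^*-s)_+\phi(u)-\mathcal E\\
&\ge(1-4\gamma)s\phi(u)+\gamma s^*\phi(u)-\mathcal E\\
&\ge(1-6\gamma)\sigma\rho(u)-\frac{2\rho_0}\gamma s\,b(u)+\gamma s^*\phi(u)-\mathcal E .
\end{align*}
The last line uses \eqref{eq:deficit}, \eqref{eq:round} and $(1-4\gamma)(1-\gamma)^2\ge1-6\gamma$.

Take expectations over both cases, and use \eqref{eq:spread} and the definition of $s^*$:
\[
\E\big[f(u)-(1-6\gamma)\sigma\rho(u)\big]\ge s^*\rho_0\Big(\frac\gamma{12}-\frac{2q}\gamma\Big)-\E\mathcal E=-\E\mathcal E .
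\]
The lemma follows from \eqref{eq:theta}, \eqref{eq:star}, \eqref{eq:V} and $1/T\le\eta$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:game}}

For fixed $p$, the payoff \eqref{eq:game} is Lipschitz in the move, uniformly over $(f,\sigma,u)$. At an additive cost of $\eta$ we may therefore restrict to finitely many moves. By the minimax theorem, it then suffices to find, for each finitely supported prior on $(f,\sigma,u)$, one move with $\E G\le C\eta d^3\iota^5(|Z|+d^2)$.

The payoff is affine in $(f,\sigma)$ and $\mathcal F$ is convex. We may thus replace $(f,\sigma)$ by its conditional mean given $u$. Let $\mu$ be the law of $u$. For a point $x$, draw $y\sim\Ber(f(x))$ and let $\nu_y$ be the posterior of $u$. Put $I(x)=\E_y\Hel^2(p,\nu_y)$. The harmonic mean is at most the geometric mean, so
\[
\sum_u\nu_y(u)\frac{2p(u)}{p(u)+\nu_y(u)}-1\le\sum_u\sqrt{p(u)\nu_y(u)}-1=-\tfrac12\Hel^2(p,\nu_y).
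\]
The move $(x,\nu_0,\nu_1)$ therefore satisfies
\begin{equation}\label{eq:bayes}
\E G\le\bar f(x)-\frac{I(x)}{2\eta}-\E\big[f(u)-(1-6\gamma)\sigma\rho(u)\big].
\end{equation}
Since $\mu=\E_y\nu_y$, convexity gives $\Hel^2(p,\mu)\le I(x)$. By the triangle inequality,
\[
4I(x)\ge\E_y\Hel^2(\mu,\nu_y)=\E_u\Hel^2\big(\Ber(f(x)),\Ber(\bar f(x))\big)\ge\Var f(x).
\]
The equality holds because both sides are the squared Hellinger distance between the law of $(u,y)$ and the product of its marginals.

Suppose first that $\mu(\Delta_z)>4\varepsilon$ for some $z$. Since $0\le\Delta_z\le1$,
\[
\Hel(p,\mu)\ge\sqrt{\mu(\Delta_z)}-\sqrt{p(\Delta_z)}\ge\sqrt\varepsilon .
\]
Then the right side of \eqref{eq:bayes} is at most $5-\varepsilon/(2\eta)\le0$ for every $x$.

Otherwise, choose $x$ to minimize $\bar f(x)-\Var f(x)/(8\eta)$, and call the minimum $v$. The random function $f-v$ satisfies \eqref{eq:var} with $8\eta$ in place of $\eta$. By \eqref{eq:bayes} and Lemma~\ref{lem:signed},
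\[
\E G\le-\E\big[f(u)-v-(1-6\gamma)\sigma\rho(u)\big]\le C\eta d^3\iota^5(|Z|+d^2).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

The definition of $\eta$ and the condition $\alpha\ge1/d$ give
\begin{equation}\label{eq:tuning}
\alpha\eta\Gamma T\le\frac\varepsilon{2\eta},\qquad
\eta\Gamma T(N+d^2)\le\frac{d\iota}\eta\le Cd^2\iota^4\sqrt{(N+\alpha d^3)T}.
\end{equation}
The first inequality also gives $\eta\le\varepsilon/10$ when $C_1$ is large. If $\eta<1/T$, the claimed bounds exceed $T$. They also exceed $T$ if some $\sigma_t<-S$, since then $D\ge S-8T\ge2T^3$. We may therefore restrict attention to $\eta\ge1/T$ and to sequences in $\mathcal F$.

Let $J$ be the total number of passes through Step~1, and let $n$ be the number of anchors added. Let $\Sigma(u)$ be the sum of $\Delta_z(u)$ over all passes. Let $\Sigma'(u)$ be the same sum over only the passes that add an anchor. Each such pass multiplies $\rho(u)+1/T$ by $1-\Delta_z(u)$, so
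\[
\Sigma'(u)\le\log(1+T/2)\le\iota .
\]
In every pass, $\Delta_z(u)>\varepsilon$ for some $u$. Hence $z$ is within distance $1$ of $\X$, and $n\le|U|\iota/\varepsilon$. Each coin is tossed after $z$ is chosen, so
\begin{equation}\label{eq:wald}
\E n=\alpha\E J,\qquad \E\Sigma'(u)=\alpha\E\Sigma(u).
\end{equation}
In particular Step~1 terminates almost surely. The set $Z$ remains an anchor set and $p$ keeps full support, so Lemma~\ref{lem:game} applies in every round.

Let $p_t$ and $\rho_t$ be the values used in Step~2 of round $t$. Let $\E_t$ denote expectation given $f_t$ and the history up to that step. Put $R_t(u)=2p_t(u)/(p_t(u)+\nu_{y_t}(u))$. Step~4 changes $\log p(u)$ by $-\log R_t(u)$. A pass through Step~1 changes it by at least $\varepsilon/2-\Delta_z(u)$. Since $\log p(u)$ starts at $-\log|U|$ and never exceeds $0$,
\[
-\sum_t\log R_t(u)\le d\iota+\Sigma(u)-\varepsilon J/2 .
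\]
By Step~2 and the inequality $\log w\le w-1$,
\[
\E_tf_t(x_t)-f_t(u)\le-(1-6\gamma)\sigma_t\rho_t(u)+\eta\Gamma(N+n+d^2)-\frac1\eta\log\E_tR_t(u).
\]
Let $M(u)=\sum_t\log(R_t(u)/\E_tR_t(u))$, so that $\E e^{M(u)}=1$. The sequence $\rho_t(u)$ is nonincreasing and $\rho_1(u)\le r^2/2$. Summing over $t$ and applying \eqref{eq:abel} and \eqref{eq:tuning} gives
\begin{equation}\label{eq:master}
\sum_t\big(\E_tf_t(x_t)-f_t(u)\big)\le\frac{Dr^2}2+\frac1\eta\Big(2d\iota+\Sigma(u)+M(u)+\frac\varepsilon2\big(n/\alpha-J\big)\Big).
\end{equation}
Restricting the comparator to $U$ changes the regret by at most $1$.

For (a), the best $u\in U$ is deterministic. By \eqref{eq:wald}, $\E\Sigma(u)\le d\iota$ and $\E[n/\alpha-J]=0$. Jensen's inequality gives $\E M(u)\le0$. Thus $\E\,\Reg\le Dr^2/2+3d\iota/\eta+1$, and \eqref{eq:tuning} gives the claim.

For (b), $n=J$ and $\Sigma(u)\le\iota$ hold surely. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $M(u)\le d\iota+\log(2/\delta)$ for all $u\in U$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$,
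\[
\sum_t\big(f_t(x_t)-\E_tf_t(x_t)\big)\le\sqrt{2T\log(2/\delta)}.
\]
Combining these bounds with \eqref{eq:master} and \eqref{eq:tuning} completes the proof. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:debt}}

For $D\le\sqrt T$, use Corollary~\ref{cor:free}. Otherwise let $R=D^{d/(d+4)}T^{2/(d+4)}$ and choose
\[
r=\min\{1,\ 6(\sqrt T/D)^{2/(d+4)}\}\ge1/T .
\]
Then $Dr^2\le36R$. Either $N=1$, or $N\le(3/r)^d=2^{-d}R^2/T$. Since $d^22^{-d/2}$ is bounded, Theorem~\ref{thm:main}(a) gives the claim. \hfill$\square$

\section{Omitted Details for Section~\ref{sec:lower}}\label{app:lower}

We use random loss sequences drawn independently of the learner. It therefore suffices to treat deterministic learners, and a lower bound on average yields one for some fixed sequence.

Let $\omega_1,\dots,\omega_T$ be independent, with density $\varphi(w)=8\cos^2(4\pi w)$ on $[-\frac18,\frac18]$. Adding the constant $\omega_t$ to the $t$-th loss changes neither its curvature nor the regret. We use the following standard testing bound.

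\begin{lemma}\label{lem:needle}
Let $B_1,\dots,B_N\subset\X$ be disjoint, and let $h_{i,t}:\X\to[-a,a]$ vanish outside $B_i$. Fix functions $g_t$. Let $P_0$ and $P_i$ be the laws of the transcript under the losses $g_t+\omega_t$ and $g_t+h_{i,t}+\omega_t$. If $a\le10^{-3}\sqrt{N/T}$, then $\frac1N\sum_i\TV(P_0,P_i)\le\frac18$.
\end{lemma}
\begin{proof}
Let $m=\lfloor16T/N\rfloor$, and let $n_i$ count the visits to $B_i$. Let $P_i'$ be the law obtained by switching $h_{i,t}$ off after the first $m$ visits. Since $\|(\sqrt\varphi)'\|_2=4\pi$, two shifts of $\varphi$ at distance at most $a$ have Hellinger affinity at least $1-8\pi^2a^2$. On any path, at most $m$ observations have different conditional laws under $P_0$ and $P_i'$. By backward induction, the affinity of these two laws is at least $(1-8\pi^2a^2)^m$. Hence $\TV(P_0,P_i')\le4\pi a\sqrt m\le\frac1{16}$.

The laws $P_i$ and $P_i'$ agree on $\{n_i\le m\}$, so $\TV(P_0,P_i)\le P_0(n_i>m)+\frac1{16}$. Finally, $\sum_in_i\le T$ gives $\frac1N\sum_iP_0(n_i>m)\le\frac1{16}$.
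\end{proof}

\subsection{Proof of Theorem~\ref{thm:debt}}

Center $\X$ at the origin. The linear losses $\frac12\pm x_1$ with independent random signs force regret $c\sqrt T$. This settles the case $D\le\sqrt T$. For larger $D$, put
\[
R=D^{\frac d{d+4}}T^{\frac2{d+4}},\qquad N=\lceil2R^2/T\rceil,\qquad w=\tfrac14N^{-1/d},\qquad a=\frac{Dw^2}{100T}.
\]
Since $(R^2/T)^{2/d}=D/R$ and $2R^2/T\le N\le3R^2/T$, we have $R/144\le Dw^2\le R/16$. In particular $a\le10^{-3}\sqrt{N/T}$.

By a volume argument, $\X$ contains points $u_1,\dots,u_N$ at pairwise distance at least $2w$. Let $h_i(x)=a(1-\|x-u_i\|/w)_+^2$, and let $f_t=\frac12-h_i+\omega_t$ for a uniformly random $i$. These losses are $1$-Lipschitz with values in $[0,1]$. The function $-h_i(x)+a\|x-u_i\|^2/w^2$ is a convex increasing function of $\|x-u_i\|$. Thus $f_t$ is $(-2a/w^2)$-convex, and the debt is at most $D$.

Under $P_0$, the fraction of rounds spent in $\{h_i>0\}$ is at most $1/N\le\frac12$ on average over $i$. By Lemma~\ref{lem:needle}, under $P_i$ it is at most $\frac58$ on average. Every other round costs $a$ against $u_i$. The expected regret is therefore at least $\frac38aT\ge cR$. \hfill$\square$

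\subsection{Proof of Theorem~\ref{thm:prefix}}

For a sufficiently small $c_d>0$, let
\[
h=c_dT^{-\frac2{d+3}},\qquad w=c_dT^{-\frac{d-1}{(d+1)(d+3)}}.
\]
Given a boundary point of $\X$, called the pole, use orthogonal coordinates $(\tau,y)\in\R\times\R^{d-1}$ in which the pole is the origin and $\X=\{\|y\|^2\le\tau(1-\tau)\}$. For $v\in\R^{d-1}$ with $\|v\|\le\frac12$, define the convex functions
\[
A=\sqrt h\,\|y-\sqrt h\,v\|-(\tau-h)-hw,\qquad B=|\tau-h|-hw .
\]
Let $g_1=A_+$ and $g_2=B_+-\min\{A_-,B_-\}$. The loss is $\frac12+\frac14g_1+\omega_t$ in the first $T/2$ rounds and $\frac12+\frac14g_2+\omega_t$ in the rest. These losses are $1$-Lipschitz with values in $[0,1]$. Checking the signs of $A$ and $B$ gives
\[
g_1+g_2=\max\{A,B,A+B\}.
\]
Up to a constant, each cumulative loss is a nonnegative combination of $g_1$ and $g_1+g_2$. It is therefore convex. The point $u=(h,\sqrt h\,v)\in\X$ minimizes both $g_1$ and $g_2$, with values $0$ and $-hw$.

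On $\X$ we have $A\le\sqrt{h\tau}+\frac32h-\tau$. So $g_1\le2h$, and $g_1$ vanishes outside the cap $\{\tau\le4h\}$. This cap lies within distance $2\sqrt h$ of the pole. We can thus choose $N_1=\Omega_d(h^{-(d-1)/2})$ poles with disjoint caps.

The hole $\min\{A_-,B_-\}$ has depth at most $hw$, and it vanishes unless $\|y/\sqrt h-v\|<2w$. We can thus choose $N_2\ge(8w)^{-(d-1)}\ge4$ values of $v$ with disjoint holes. For small $c_d$,
\[
h\le10^{-3}\sqrt{N_1/T},\qquad hw\le10^{-3}\sqrt{N_2/T}.
\]

Draw the pole and $v$ independently and uniformly. Let $P$ be the law of the transcript. Let $P'$ be its law when $g_1$ is replaced by $0$, and let $P''$ be its law when the hole is removed as well.

The laws $P$ and $P'$ use the same losses in the second half, so their distance equals the distance between their first halves. For fixed $v$, Lemma~\ref{lem:needle} bounds its average over poles by $\frac18$. For a fixed pole, the same lemma bounds the average of $\TV(P',P'')$ over $v$ by $\frac18$.

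The law $P''$ does not depend on $v$. Under it, the average fraction of second-half rounds spent in the hole is at most $1/N_2\le\frac14$. Under $P$ this fraction is therefore at most $\frac12$. Every other second-half round costs at least $hw/4$ against $u$. The expected regret is at least $hwT/16$, as claimed. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:matrix}}

We work on the unit ball. Replacing $f(x)$ by $\frac12+f(2x)/C$ afterwards gives the stated normalization. Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $P$ be the projection onto the first $\lfloor d/2\rfloor$ coordinates. Set $a=1/200$ and $\lambda=a/8$. In the two halves of the game, use the losses
\begin{align*}
g_1(x)&=\tfrac{1+\lambda}2\|x\|^2-\tfrac12(\ip{u,x}-\lambda)_+^2,\\
g_2(x)&=\tfrac\lambda2\|x\|^2+\tfrac12\|P(x-u)\|^2-a\,(1-4\|x-u\|^2)_+^2 .
\end{align*}
Both are $C$-smooth. Since $32a\le\frac16$, their Hessians are bounded below almost everywhere by
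\[
A^{(1)}=I-uu^\top+\lambda I,\qquad A^{(2)}=P-\tfrac16I+\lambda I .
\]
On the span of $Pu$ and $u'=(I-P)u$, the matrix $I-uu^\top+P$ has trace $2$ and determinant $\|Pu\|^2\ge\frac13$. Its eigenvalues there are therefore at least $\frac16$. On the orthogonal complement they are at least $1$. Hence $A^{(1)}\succeq\lambda I$ and $A^{(1)}+A^{(2)}\succeq2\lambda I$, which gives $A_{1:t}\succeq\lambda tI$ for all $t$.

Consider the reference game in which the last term of each of $g_1,g_2$ is deleted. Its losses are nonnegative. In its first half, $x_t$ is independent of $u$, so Hoeffding's inequality gives $\PP(\ip{u,x_t}\ge\lambda)\le e^{-d\lambda^2/2}$. In its second half, $x_t$ is independent of $u'$. The event $\|x_t-u\|\le\frac12$ implies $2\ip{x_t,u'}\ge\|u'\|^2-\frac14\ge\frac14$, so it has probability at most $e^{-d/128}$.

If $T\le e^{d\lambda^2/2}/4$, then with probability at least $\frac34$ none of these events occurs. In that case the true game and the reference game produce the same values and gradients, and the learner's total loss is nonnegative. In every case it is at least $-aT/2$. The total loss of $u$ is at most $(2\lambda-a)T/2=-\frac38aT$. The expected regret is therefore at least $\frac38aT-\frac18aT=\frac14aT$. \hfill$\square$

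\end{document}
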